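\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\sinc}{sinc}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{\textbf{Difference-in-Differences With Missing Not at Random Data When Nonrespondents Return:\\ A Backward Differencing Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies difference-in-differences (DID) with many waves when response may depend on the current outcome change in an unspecified way. In place of a shadow variable, we assume that past response does not predict the next outcome change, given treatment and covariates. For bounded outcomes in an indefinitely long panel whose consecutive waves overlap, only permanent attrition can then prevent identification of the average treatment effect on the treated. The width of the worst-case bounds is multiplied by at most the sum of two attrition probabilities, and this factor cannot be improved. Suppose next that outcome changes are independent of the past and tight after centering, and that response rates given past response are bounded below. Then the whole distribution of a change is identified as soon as one of its tails has a divergent logarithmic integral. For regular tails and nonresponse probabilities bounded below, this condition is also necessary. Finally, we impute a missing outcome by a second DID, run backward from the first wave at which the unit and a donor both respond. This gives bounds in finite panels. With discrete covariates, moment conditions and enough follow-up, it gives a root-$n$ asymptotically normal estimator.
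\end{abstract}

\section{Introduction}

The difference-in-differences (DID) design recovers the average treatment effect on the treated (ATT) from mean outcome changes in a treatment group and a comparison group (Abadie, 2005; Sant'Anna and Zhao, 2020). In surveys, the change itself often decides whether the outcome is reported. A household whose debt has just risen may skip the debt question. The outcome is then missing not at random (MNAR), and the mean changes are not available from complete cases.

Li and Mu (2026) discuss two remedies for a two-period design. The first is the ``bespoke'' instrumental variable (IV) of Dukes, Richardson and Tchetgen Tchetgen (2022) and Shin (2024), for example an earlier response indicator. It must predict response, must not predict the outcome change, and must leave the size of the selection bias unchanged. The last requirement is called bias homogeneity. The second remedy is a shadow variable, which predicts the change but is excluded from the response mechanism (D'Haultf\oe uille, 2010; Miao et al., 2024). Nonparametric identification then rests on a completeness condition. That condition fails for the binary shadow variable in the application of Li and Mu, so they use a parametric odds ratio. They leave open the extensions to many periods and to missing pre-treatment outcomes.

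We show that with many periods one can do without the shadow variable, the odds ratio model and bias homogeneity. A unit that skips one wave often answers a later one, and the later answer contains the change that was withheld. The difficulty is that the later answer is MNAR too, as is every answer after it. In addition, each wave brings its own unknown time effect. We keep only one of the three bespoke IV conditions, imposed at every wave: past response does not predict the next outcome change. There are three results.

First, consider bounded outcomes in an indefinitely long panel in which a share of units, bounded away from zero, answers each pair of consecutive waves. Theorem~\ref{thm:att} shows that the width of the worst-case bounds of Manski (1989) is multiplied by at most the sum of the permanent attrition probabilities of respondents and nonrespondents. This factor is attained. If nobody leaves for good, the ATT is identified, however long and however selective the spells of nonresponse are.

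Second, suppose that the changes are independent of the past, with unknown laws that vary over time and are tight after centering, and that response rates given past response are bounded below. Theorem~\ref{thm:or} identifies the distribution of a change $\Delta Y$ whenever
\[
\int_1^\infty y^{-2}\log\Pr(\Delta Y\ge y)\,dy=-\infty .
\]
With a complete baseline wave, this identifies the odds ratio function of Li and Mu nonparametrically. The theorem has a converse for regular tails, valid for every mechanism whose nonresponse probabilities are bounded below. Thus normal and Laplace changes are identified, while Student $t$ changes are not, although their mean is.

Third, we give an explicit formula. Pair a nonrespondent with a respondent, wait for the first wave at which both answer, and carry the difference between them back to the missing wave. Proposition~\ref{prop:formula} gives integrability conditions under which this imputation is unbiased, and gives bounds for bounded outcomes in a finite panel. Theorem~\ref{thm:clt} establishes root-$n$ inference with discrete covariates, finite second moments and enough follow-up. All three results allow the pre-treatment outcome to be missing.

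Earlier identification results restrict the response mechanism. Li, Miao and Tchetgen Tchetgen (2023) weaken completeness, and Chen, Simchi-Levi and Xiong (2026) obtain bounds without it, but both need a shadow variable. The self-censoring model (Li, Miao, Shpitser and Tchetgen Tchetgen, 2023; see also D\'iaz, 2026) uses incomplete outcomes as shadow variables for one another. It excludes the other waves' outcomes from the mechanism, and so excludes response that depends on a change between two incomplete waves. Wang, Liu and Luo (2026) use related exclusion and completeness conditions. Our outcome restriction is closest to the linear increments model (Diggle, Farewell and Henderson, 2007; Seaman, Farewell and White, 2016) and the chained DID (Bell\'ego, Benatia and Dortet-Bernadet, 2025). Those methods also take the current response to be ignorable for the current change, which is the assumption we drop. In finance, Cochrane (2005) and Korteweg and Sorensen (2010) correct selectively observed random walks with parametric models. Kwa\'snicki (2020) recovers a random walk from its ladder times and heights, where the observation rule is known and the steps are identically distributed.

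Our tools are classical: optional stopping (Wald, 1944), the coupling of two independent copies (Lindvall, 1992), Beurling's uniqueness theorem (Koosis, 1988), and the product construction of Ingham (1934). We have not found the results themselves in the literature.

\section{Setup}

Waves are indexed by $t=0,1,2,\ldots$, and units with $D=1$ are treated from wave 1 on. Let $Y_t(d)$ be the potential outcomes, $Y_t$ the realized outcome and $X$ the pre-treatment covariates. All outcomes are integrable. Put $\Delta Y_t=Y_t-Y_{t-1}$. Let $R_t=1$ if $Y_t$ is reported, and write $\bar R_t=(R_0,\ldots,R_t)$, with $\bar R_{-1}$ empty. Units are independent and identically distributed, and the observable data of a unit are
\[
O=\bigl(D,X,(R_t,R_tY_t)_{t\ge0}\bigr).
\]
The parameters of interest are $\tau_s=\E[Y_s(1)-Y_s(0)\mid D=1]$ for $s\ge1$.

\begin{assumption}[Basic Assumption]\label{as:basic}\
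\begin{enumerate}
\item $Y_0=Y_0(0)$, and $Y_t=DY_t(1)+(1-D)Y_t(0)$ for $t\ge1$.
\item $\E[Y_t(0)-Y_0(0)\mid X,D=1]=\E[Y_t(0)-Y_0(0)\mid X,D=0]$ for $t\ge1$.
\item $\Pr(D=1)>0$, and $\pi(X):=\Pr(D=1\mid X)$ is bounded away from one.
\end{enumerate}
\end{assumption}

With $\lambda_t(d,x)=\E[Y_t\mid D=d,X=x]$, Assumption~\ref{as:basic} gives the usual expression
\begin{equation}\label{eq:att}
\tau_s=\E[\tau_s(X)\mid D=1],\qquad
\tau_s(x):=\lambda_s(1,x)-\lambda_0(1,x)-\lambda_s(0,x)+\lambda_0(0,x).
\end{equation}
The task is therefore to recover the means $\lambda_t(d,x)$.

\begin{assumption}[Parallel Trends Across Past Response]\label{as:iv}
For every $t\ge1$,
\[
\E[\Delta Y_t\mid \bar R_{t-1},D,X]=\E[\Delta Y_t\mid D,X].
\]
\end{assumption}

This is the bespoke IV condition of independence from outcome evolution, with the response history as the instrument. It does not restrict how $R_t$ depends on $\Delta Y_t$. For example, suppose that
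\[
Y_t=\alpha+g_t(D,X)+\varepsilon_1+\cdots+\varepsilon_t+e_t .
\]
Assumption~\ref{as:iv} holds if $\E[\varepsilon_t\mid\bar R_{t-1},D,X]=0$ and $\E[e_t\mid\bar R_t,D,X]=0$. Response at wave $t$ may depend on the unit effect $\alpha$, on $\varepsilon_1,\ldots,\varepsilon_t$ and on earlier response, through a different unknown rule at each wave and in each group. The shock $\varepsilon_1$ may contain a heterogeneous treatment effect.

\begin{remark}\label{rem:scope}
A martingale restriction of this kind is already familiar in DID. Ghanem, Sant'Anna and W\"uthrich (2022) show that one is needed for parallel trends to survive arbitrary selection into treatment on pre-treatment information. It is nevertheless substantive. It generally fails if response is driven by a shock that later reverses, or by advance knowledge of a later shock. It neither implies nor is implied by the shadow variable assumption.
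\end{remark}

From now on we work within a cell $(D,X)=(d,x)$ and suppress the conditioning. Conditions are understood to hold in almost every cell, with constants that may depend on the cell.

\section{Identifiability, Identification and Estimation}

Two full-data laws are \emph{observationally equivalent} if they give $O$ the same law. A parameter is identifiable at a given law if it takes the same value at every observationally equivalent law that satisfies the maintained assumptions. This definition uses all waves. Finite panels are treated in Section~\ref{sec:iden}.

Let $\mathcal L$ be the event that a unit responds only finitely often, that is, leaves for good. Put
\[
p_s=\Pr(R_s=0),\qquad a_{sr}=\Pr(\mathcal L\mid R_s=r),\quad r\in\{0,1\},
\]
with $a_{s0}=0$ if $p_s=0$. For outcomes in $[0,1]$, the worst-case bounds on $\lambda_s$ have width $p_s$.

\begin{theorem}\label{thm:att}
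Consider the laws that satisfy Assumption~\ref{as:iv}, have $0\le Y_t\le1$ for all $t$, and satisfy
\begin{equation}\label{eq:overlap}
\inf_{t\ge0}\Pr(R_t=R_{t+1}=1)>0 .
\end{equation}
\begin{enumerate}
\item If two such laws are observationally equivalent, their means satisfy, for every $s\ge0$,
\begin{equation}\label{eq:width}
|\lambda_s-\tilde\lambda_s|\le p_s\min\{1,\ a_{s0}+a_{s1}\}.
\end{equation}
In particular, if $\Pr(\mathcal L)=0$ and Assumption~\ref{as:basic} is maintained, every $\tau_s$ is identifiable.
\item For every $s$, every $p_s\in(0,1)$ and all $a_{s0},a_{s1}\ge0$ with $a_{s0}+a_{s1}<1$, some observationally equivalent pair of such laws attains equality in \eqref{eq:width}.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:att}. No wave has to be complete, and the waiting time until a unit returns may have an arbitrarily heavy tail. Condition \eqref{eq:overlap} involves only observed quantities. The next example shows that it cannot simply be dropped.

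\begin{example}
Everyone responds at wave 0. After that, half of the units respond only at odd waves and the others only at even waves. Every reported value is $1/2$. For $|\epsilon|\le1/2$, let the unreported values be $1/2+\epsilon$ in the first half and $1/2-\epsilon$ in the second. From wave 2 on the two halves have the same changes, so Assumption~\ref{as:iv} holds. Nobody leaves, yet $\lambda_1=(1-\epsilon)/2$ is not identifiable.
\end{example}

We next turn to the odds ratio. Suppose, as in Li and Mu (2026), that $R_0=1$ and $0<\Pr(R_1=1\mid\Delta Y_1)<1$. Up to normalization, their odds ratio function is the density of the law of $\Delta Y_1$ among nonrespondents with respect to its law among respondents. It is therefore identifiable exactly when the law of $\Delta Y_1$ is. We study the law $F_s$ of $\Delta Y_s$ for any $s\ge1$, without requiring $R_0=1$, under a distributional version of Assumption~\ref{as:iv}.

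\begin{assumption}[Independent Outcome Evolution]\label{as:ind}\
\begin{enumerate}
\item $\Delta Y_t\indep(Y_0,\ldots,Y_{t-1},\bar R_{t-1})$ for every $t\ge1$.
\item For some constants $\mu_t$, the laws of $\Delta Y_t-\mu_t$, $t\ge1$, form a tight family.
\item For some $c>0$, $\Pr(R_t=1\mid\bar R_{t-1})\ge c$ for every $t\ge0$.
\end{enumerate}
\end{assumption}

Part (ii) holds if the variances of the changes are bounded. Part (iii) is a condition on the observed law. Since it does not condition on outcomes, it allows a unit never to respond after a large increase.

\begin{theorem}\label{thm:or}
Maintain Assumption~\ref{as:ind} and fix $s\ge1$.
\begin{enumerate}
\item For any two observationally equivalent laws there is an $a>0$ such that the characteristic functions of $Y_t$ agree on $(-a,a)$ for every $t$. The same is true of $\Delta Y_t$. In particular, every $\lambda_t$ is identifiable.
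\item $F_s$ is identifiable if, with $\log0=-\infty$,
\begin{equation}\label{eq:logint}
\int_1^\infty\frac{\log\Pr(\Delta Y_s\ge y)}{y^2}\,dy=-\infty,
\end{equation}
or if the same holds for $-\Delta Y_s$.
\item Suppose that $\Pr(R_t=0\mid Y_0,\ldots,Y_t,\bar R_{t-1})\ge\eta>0$ for all $t\ge s$. Suppose also that each $F_t$, $t\ge s$, has a positive density $f_t$ with
\begin{equation}\label{eq:modulus}
|\log f_t(y)-\log f_t(y')|\le w(|y-y'|),\qquad \int_1^\infty\frac{w(y)}{y^2}\,dy<\infty,
\end{equation}
where $w$ is continuous and nondecreasing with $w(0)=0$. Then $F_s$ is not identifiable.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:or}. In part (ii), only the true law has to satisfy \eqref{eq:logint}. Competing laws may have heavy tails. Parts (ii) and (iii) meet when the tails are regular.

\begin{example}
Let Assumption~\ref{as:ind} hold, with nonresponse probabilities bounded below as in part (iii). Let each $\Delta Y_t-\mu_t$ have density proportional to $e^{-w(|y|)}$. Here $w$ is continuous, increasing and concave, $w(0)=0$, and $\int_0^\infty e^{-\kappa w}<\infty$ for some $\kappa<1$. Concavity gives the first inequality in \eqref{eq:modulus}, and $\Pr(\Delta Y_t-\mu_t\ge y)\le Ce^{-(1-\kappa)w(y)}$ for $y\ge0$. Hence
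\[
F_s\text{ is identifiable}\quad\Longleftrightarrow\quad\int_1^\infty \frac{w(y)}{y^2}\,dy=\infty .
\]
More generally, part (ii) covers normal, logistic and Laplace changes, and all changes that are bounded on one side. Part (iii) covers densities proportional to $\exp(-|y|^\beta)$ with $0<\beta<1$. It also covers the Student $t$ law with $m>1$ degrees of freedom, with $w(y)=(m+1)\log(1+y/\sqrt m)$.
\end{example}

The failure in part (iii) is caused by nonresponse at later waves. If waves 0 and 2 were complete, we would learn $F_1*F_2$ from all units and $F_2$ from the wave 1 respondents. Deconvolution would then give $F_1$ whenever the characteristic function of $F_2$ has no zeros. Under \eqref{eq:modulus}, an arbitrarily small rate of nonresponse at every later wave destroys this conclusion.

\subsection{Identification}\label{sec:iden}

We now give a formula for $\lambda_s$. Let primes denote a second, independent unit from the same cell, called the donor. Suppose that $\Pr(R_s=1)>0$, and write $\E_s$ and $\Pr_s$ for conditioning on $R'_s=1$. Define
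\begin{equation}\label{eq:B}
T_s=\min\{t\ge s:R_t=R'_t=1\},\qquad B_s=Y'_s+Y_{T_s}-Y'_{T_s}.
\end{equation}
All three terms of $B_s$ are observed when $R'_s=1$ and $T_s<\infty$. If the first unit also responds at wave $s$, then $T_s=s$ and $B_s=Y_s$. Otherwise $B_s$ is a DID imputation of $Y_s$, run backward from wave $T_s$.

\begin{proposition}\label{prop:formula}
Let Assumption~\ref{as:iv} hold, let $\Pr(R_s=1)>0$, and write $T=T_s$.
\begin{enumerate}
\item For every $K\ge s$,
\begin{equation}\label{eq:finite}
\lambda_s=\E_s\bigl[Y'_s+Y_{T\wedge K}-Y'_{T\wedge K}\bigr].
\end{equation}
If outcomes lie in $[0,1]$, the waves up to $K$ therefore confine $\lambda_s$ to an interval of length
\begin{equation}\label{eq:finitewidth}
{\Pr}_s(T>K,\ R_K=0)+{\Pr}_s(T>K,\ R'_K=0).
\end{equation}
\item Suppose that either (a) outcomes are uniformly bounded and $\Pr_s(T<\infty)=1$, or (b) $\E_s[T]<\infty$ and $\E\bigl[|\Delta Y_t-\E\Delta Y_t|\bigm|\bar R_{t-1}\bigr]\le C$ for all $t>s$. Then $\lambda_s=\E_s[B_s]$.
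\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:formula}. Among pairs that meet at any one wave, the imputation is generally biased, because both units selected into that wave. These biases cancel across waves because $T_s$ is a stopping time. The time effects cancel because both units are read at the same wave. Part (i) holds under any pattern of attrition and does not need \eqref{eq:overlap}. Under Assumption~\ref{as:ind}(iii) alone,
\begin{equation}\label{eq:geom}
{\Pr}_s(T_s>K)\le p_s(1-c^2)^{K-s},
\end{equation}
so the interval shrinks geometrically as waves are added.

\begin{remark}\label{rem:sens}
If Assumption~\ref{as:iv} holds only up to an error of at most $\delta$ at each wave and history, the proof shows that \eqref{eq:finite} holds up to an error of at most $2\delta\,\E_s[(T\wedge K)-s]$. This provides a sensitivity analysis for the violations in Remark~\ref{rem:scope}.
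\end{remark}

\subsection{Estimation}

Suppose that $X$ takes finitely many values and that $n$ units are followed through wave $K=K_n\ge s$. Steps 1 and 2 are carried out for $u\in\{0,s\}$.

\medskip\noindent\textbf{Step 1:} For each unit $i$, and each unit $j$ in the same cell with $R_{ju}=1$, find the first wave $T_{ij}\ge u$ at which both respond. Set $B^K_{u,ij}=Y_{ju}+Y_{iT_{ij}}-Y_{jT_{ij}}$ if $T_{ij}\le K$, and $B^K_{u,ij}=Y_{ju}$ otherwise.

\medskip\noindent\textbf{Step 2:} Let $\hat Y_{iu}$ be the average of $B^K_{u,ij}$ over these donors $j$. For a respondent, $\hat Y_{iu}=Y_{iu}$. Let $\hat\lambda_u$ be the cell average of $\hat Y_{iu}$.

\medskip\noindent\textbf{Step 3:} Let $\hat\pi(x)$ be the treated share among units with $X=x$, and let $\bar D$ be the overall treated share. Compute
\[
\hat\tau_s=\frac1n\sum_{i=1}^n\frac{D_i-\hat\pi(X_i)}{\bar D\{1-\hat\pi(X_i)\}}\,(\hat Y_{is}-\hat Y_{i0}).
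\]

To describe the variance, define within each cell
\[
H_u(O,O')=R'_u(B_u-\lambda_u),\qquad
\psi_u(O)=\frac{\E[H_u(O,O')+H_u(O',O)\mid O]}{\Pr(R_u=1)} .
\]
The two terms of $\psi_u$ correspond to the unit's roles as recipient and as donor. For the whole population, put
\begin{equation}\label{eq:if}
\varphi=\frac{D\{\tau_s(X)-\tau_s\}}{\Pr(D=1)}+\frac{D-\pi(X)}{\Pr(D=1)\{1-\pi(X)\}}\{\psi_s(O)-\psi_0(O)\}.
\end{equation}

\noindent\textbf{Step 4:} Put $\hat H_{u,ij}=R_{ju}(B^K_{u,ij}-\hat\lambda_u)$ and $\hat\psi_{ui}=\sum_j(\hat H_{u,ij}+\hat H_{u,ji})/\sum_jR_{ju}$, with sums over the cell of $i$. Obtain $\hat\varphi_i$ by substituting sample quantities in \eqref{eq:if}, and set $\hat V=n^{-1}\sum_i\hat\varphi_i^2$.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:basic} and~\ref{as:iv} hold, and let $X$ have finite support. In every cell of positive probability and for $u\in\{0,s\}$, suppose that the conditions of Proposition~\ref{prop:formula}(ii) hold at wave $u$, that $\E_u[B_u^2]<\infty$, and that $n\Pr_u(T_u>K_n)=O(1)$. Then
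\[
\sqrt n(\hat\tau_s-\tau_s)\xrightarrow{d}\mathcal N(0,V),\qquad V=\E[\varphi^2],\qquad \hat V\xrightarrow{p}V .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:clt}. The estimator fits no response model. By \eqref{eq:geom}, a number of waves of order $\log n$ is enough when response rates given past response are bounded below.

\section{Numerical Example}

Table~\ref{tab} evaluates the length \eqref{eq:finitewidth} when $p_s=0.082$, the missing rate in the application of Li and Mu (2026). The response indicators are taken to follow a Markov chain. In the first row they are independent across waves, as happens when each one depends only on a fresh outcome change. In the second row nonresponse is persistent. The entries are calculations for these hypothetical response laws. We report no simulation or data analysis.

\begin{table}[htbp]
\centering
\caption{Length of the interval for $\lambda_s$, as a fraction of the outcome range}\label{tab}
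\begin{tabular}{cccccc}
\toprule
& & \multicolumn{4}{c}{Follow-up waves $K-s$}\\
$\Pr(R_{t+1}=0\mid R_t=0)$ & $\Pr(R_{t+1}=0\mid R_t=1)$ & 0 & 1 & 2 & 3\\
\midrule
0.082 & 0.082 & 0.082 & 0.013 & 0.002 & 0.0003\\
0.500 & 0.045 & 0.082 & 0.045 & 0.024 & 0.013\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

When past response does not predict the next outcome change, returning respondents can take the place of a shadow variable. For bounded outcomes and overlapping waves, a long panel removes all ambiguity about the ATT except that due to permanent attrition. Under Assumption~\ref{as:ind}, it also recovers the distribution of an outcome change whose tail has a divergent logarithmic integral. That condition is exact for regular tails when nonresponse probabilities are bounded below.

The approach has limits. It does not cover selection on transitory shocks, apart from the bound in Remark~\ref{rem:sens}. A finite panel generally gives an interval, and we do not claim that \eqref{eq:finitewidth} is the shortest one. We have not derived the efficiency bound, an estimator for continuous covariates, or a rate for estimating the odds ratio function. These are natural next steps.

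\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{Review of Economic Studies} 72, 1--19.
\item Bell\'ego, C., D. Benatia and V. Dortet-Bernadet (2025). The chained difference-in-differences. \emph{Journal of Econometrics} 248.
\item Chen, H., D. Simchi-Levi and R. Xiong (2026). AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061.
\item Cochrane, J. H. (2005). The risk and return of venture capital. \emph{Journal of Financial Economics} 75, 3--52.
\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.
\item D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.
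\item Diggle, P., D. Farewell and R. Henderson (2007). Analysis of longitudinal data with drop-out: Objectives, assumptions and a proposal. \emph{Applied Statistics} 56, 499--550.
\item Dukes, O., D. Richardson and E. Tchetgen Tchetgen (2022). Alternative approaches for analysing repeated measures data that are missing not at random. Preprint.
\item Ghanem, D., P. H. C. Sant'Anna and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001.
\item Ingham, A. E. (1934). A note on Fourier transforms. \emph{Journal of the London Mathematical Society} 9, 29--32.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Korteweg, A. and M. Sorensen (2010). Risk and return characteristics of venture capital-backed entrepreneurial companies. \emph{Review of Financial Studies} 23, 3738--3772.
\item Kwa\'snicki, M. (2020). Random walks are determined by their trace on the positive half-line. \emph{Annales Henri Lebesgue} 3. arXiv:1902.08481.
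\item Li, J. and D. Mu (2026). Semiparametric difference-in-differences estimation with missing not at random data: A shadow variable approach. arXiv:2606.08474.
\item Li, W., W. Miao and E. Tchetgen Tchetgen (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society B} 85. arXiv:2110.05776.
\item Li, Y., W. Miao, I. Shpitser and E. Tchetgen Tchetgen (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics} 79. arXiv:2207.08535.
\item Lindvall, T. (1992). \emph{Lectures on the Coupling Method}. Wiley.
\item Manski, C. F. (1989). Anatomy of the selection problem. \emph{Journal of Human Resources} 24, 343--360.
\item Miao, W., L. Liu, Y. Li, E. Tchetgen Tchetgen and Z. Geng (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science} 1. arXiv:1509.02556.
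\item Sant'Anna, P. H. C. and J. Zhao (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.
\item Seaman, S. R., D. Farewell and I. R. White (2016). Linear increments with non-monotone missing data and measurement error. \emph{Scandinavian Journal of Statistics} 43, 996--1018.
\item Shin, S. (2024). Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1944). On cumulative sums of random variables. \emph{Annals of Mathematical Statistics} 15, 283--296.
\item Wang, Y., Y. Liu and S. Luo (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.
\end{list}}

\section*{Appendix}
\appendix
\refstepcounter{section}

\subsection{Proof of Theorem~\ref{thm:att}}\label{app:att}

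\emph{Part (i).} Tildes refer to the second law. Both laws give the response process the same distribution, so
\[
v_t=\E[Y_t\mid\bar R_t]-\tilde\E[Y_t\mid\bar R_t]
\]
is a well-defined function of that process, with $|v_t|\le1$. Since $R_t\E[Y_t\mid\bar R_t]=\E[R_tY_t\mid\bar R_t]$ is determined by the observed law, $v_t=0$ on $\{R_t=1\}$. Put $\Gamma_t=\lambda_t-\tilde\lambda_t=\E[v_t]$. This already gives $|\Gamma_s|\le p_s$.

By Assumption~\ref{as:iv}, $\E[Y_{t+1}\mid\bar R_t]=\E[Y_t\mid\bar R_t]+\lambda_{t+1}-\lambda_t$, and likewise for the second law. Hence $M_t=\Gamma_t-v_t$ is a bounded martingale with mean zero, and
\begin{equation}\label{eq:pin}
M_t=\Gamma_t\quad\text{on }\{R_t=1\}.
\end{equation}
It converges almost surely and in $L^1$ to a limit $M_\infty$.

We claim that the numbers $\Gamma_t$ converge. Let $c_0$ be the infimum in \eqref{eq:overlap}. By \eqref{eq:pin},
\[
c_0|\Gamma_{t+1}-\Gamma_t|\le\E|M_{t+1}-M_t|\to0 .
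\]
The limit points of a bounded sequence with vanishing increments form an interval. Suppose that $\Gamma_{t_k}\to g$ along a subsequence. By the reverse Fatou lemma, the event that $R_{t_k}=1$ for infinitely many $k$ has probability at least $c_0$. On that event \eqref{eq:pin} gives $M_\infty=g$. Every limit point is thus an atom of $M_\infty$ of mass at least $c_0$. There are finitely many such atoms, so the interval is a single point.

It follows that $v_t=\Gamma_t-M_t$ converges almost surely to some $v_\infty$ with $|v_\infty|\le1$, and that $M_\infty+v_\infty$ is constant. Outside $\mathcal L$ we have $v_t=0$ infinitely often, so $|v_\infty|\le\1_{\mathcal L}$. We may assume $p_s>0$. By \eqref{eq:pin} and the martingale property,
\begin{align*}
\Gamma_s&=\E[M_\infty\mid R_s=1]-\E[M_\infty]=\E[v_\infty]-\E[v_\infty\mid R_s=1]\\
&=p_s\bigl\{\E[v_\infty\mid R_s=0]-\E[v_\infty\mid R_s=1]\bigr\}.
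\end{align*}
Therefore $|\Gamma_s|\le p_s(a_{s0}+a_{s1})$. The statement about $\tau_s$ follows from \eqref{eq:att}.

\medskip\noindent\emph{Part (ii).} Let everyone respond before wave $s$, and let $\Pr(R_s=0)=p_s$. Given $R_s=r$, a unit misses all later waves with probability $a_{sr}$, and otherwise answers all of them. Then \eqref{eq:overlap} holds. Let every reported value be $1/2$, and define two laws $P^\pm$ by their unreported values:
\[
Y_s=\frac{1\pm(a_{s0}+a_{s1})}{2},\qquad
Y_t=\begin{cases}(1\pm1)/2,&R_s=0,\\(1\mp1)/2,&R_s=1,\end{cases}\quad t>s .
\]
All values lie in $[0,1]$. Up to wave $s$, Assumption~\ref{as:iv} holds because the past response history is constant. At wave $s+1$ we have $\E^\pm[\Delta Y_{s+1}\mid R_s=r]=\mp a_{s1}/2$ for both values of $r$. Later changes are zero. The two laws are observationally equivalent, and their values of $\lambda_s$ differ by $p_s(a_{s0}+a_{s1})$. \qed

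\subsection{Proof of Theorem~\ref{thm:or}}\label{app:or}

Write $O_t=(R_u,R_uY_u)_{u\le t}$ and $\sinc x=(\sin x)/x$.

\medskip\noindent\emph{Part (i).} Choose $b\in(0,1)$ with $b^2>1-c^2$. The characteristic functions of a tight family are equicontinuous at zero, and centering does not change their moduli. So there is an $a>0$ such that, under both laws, the characteristic functions of $Y_0$ and of every $\Delta Y_t$ have modulus at least $b$ on $(-a,a)$.

Fix $\theta\in(-a,a)$, and put
\[
\Phi_t=\E[e^{i\theta Y_t}],\qquad W_t=\E[e^{i\theta Y_t}\mid O_t]/\Phi_t .
\]
Define $\tilde\Phi_t$ and $\tilde W_t$ in the same way from the second law. By Assumption~\ref{as:ind}(i), $|\Phi_t|\ge b^{t+1}$ and
\[
\E[e^{i\theta Y_{t+1}}\mid O_t]=\E[e^{i\theta Y_t}\mid O_t]\,\Phi_{t+1}/\Phi_t .
\]
Thus $W_t$ and $\tilde W_t$ are both martingales under the common observed law. They have mean one and modulus at most $b^{-(t+1)}$. On $\{R_t=1\}$ they equal $e^{i\theta Y_t}/\Phi_t$ and $e^{i\theta Y_t}/\tilde\Phi_t$.

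Take an independent copy of the observed data, denoted by primes, and set
\[
Q_t=W_t\tilde W'_t-\tilde W_tW'_t .
\]
A product of independent martingales is a martingale in the joint filtration, so $Q_t$ is a martingale. When $R_t=R'_t=1$, both products equal $e^{i\theta(Y_t+Y'_t)}/(\Phi_t\tilde\Phi_t)$, so $Q_t=0$.

Fix $u\ge0$ and let $T_u$ be as in \eqref{eq:B}. Assumption~\ref{as:ind}(iii) gives $\Pr(T_u>K)\le(1-c^2)^{K-u+1}$. Optional stopping at $T_u\wedge K$ then gives
\[
\E|Q_u|\le\E\bigl[|Q_K|\1\{T_u>K\}\bigr]\le2b^{-2(K+1)}(1-c^2)^{K-u+1}\to0\qquad(K\to\infty).
\]
Hence $Q_u=0$ almost surely. Integrating out the first unit gives $\tilde W'_u=W'_u$ almost surely. On $\{R'_u=1\}$, which has positive probability, this says that $\Phi_u=\tilde\Phi_u$. The characteristic function of $\Delta Y_t$ at $\theta$ is $\Phi_t/\Phi_{t-1}$, so it agrees as well. Differentiating at $\theta=0$ identifies the means.

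\medskip\noindent\emph{Part (ii).} We use Beurling's theorem (Koosis, 1988, Chapter VII.B) in the following form. \emph{If $\nu$ is a finite complex measure on $\mathbb R$ with $\int_1^\infty y^{-2}\log|\nu|([y,\infty))\,dy=-\infty$, and the Fourier transform of $\nu$ vanishes on a nonempty open interval, then $\nu=0$.}

By symmetry we may assume \eqref{eq:logint}. Let $\tilde F_s$ come from an observationally equivalent law. By part (i), the Fourier transform of $\nu=F_s-\tilde F_s$ vanishes on $(-a,a)$. It remains to bound the tail of $\tilde F_s$.

For $y\ge8e/a$, put $\beta=2e/y$ and $N=\lfloor ay/(8e)\rfloor\ge1$. Let $U$ have density proportional to $\sinc^{2N}(\beta u)$. It is symmetric, and its characteristic function vanishes outside $[-2N\beta,2N\beta]\subset(-a,a)$. Since $\sinc x\ge1-x^2/6$, we have $\sinc^{2N}x\ge2/3$ for $|x|\le N^{-1/2}$. Hence $\int\sinc^{2N}x\,dx\ge N^{-1/2}$, and
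\[
\Pr(U\ge y/2)\le N^{1/2}\int_e^\infty x^{-2N}dx\le e^{1-2N}\le e^{3-a'y},\qquad a'=\frac{a}{4e}.
\]
Let $S\sim F_s$ and $\tilde S\sim\tilde F_s$ be independent of $U$. Then $S+U$ and $\tilde S+U$ have the same characteristic function, so
\[
\tfrac12\Pr(\tilde S\ge y)\le\Pr(\tilde S+U\ge y)=\Pr(S+U\ge y)\le\Pr(S\ge y/2)+e^{3-a'y}.
\]
With $\ell(y)=-\log\Pr(S\ge y/2)$, we obtain $|\nu|([y,\infty))\le C\exp(-\min\{\ell(y),a'y\})$ for all large $y$.

Finally, $\int_1^\infty y^{-2}\min\{\ell(y),a'y\}\,dy=\infty$. If $\ell(y)\le a'y$ for all large $y$, this follows from \eqref{eq:logint}. Otherwise $\ell(y_0)>a'y_0$ for arbitrarily large $y_0$. Since $\ell$ is nondecreasing, each such interval $[y_0,2y_0]$ contributes at least $a'/2$ to the integral. Beurling's theorem now gives $\tilde F_s=F_s$.

\medskip\noindent\emph{Part (iii).} We add a rapidly oscillating function to $f_s$ and hide it among the units that have not yet returned.

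\smallskip\noindent\emph{Step 1: a kernel with bounded spectrum.} This step follows Ingham (1934). For $j\ge0$, put $N_j=\lceil w(2^{j+1})\rceil+1$ and $\beta_j=e2^{-j}$. Monotonicity of $w$ and \eqref{eq:modulus} give $A:=2\sum_jN_j\beta_j<\infty$. The function
\[
k(y)=\prod_{j\ge0}\sinc^{2N_j}(\beta_jy)\ge0
\]
is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-A,A]$. If $2^j\le|y|<2^{j+1}$, each factor with index $l\le j$ is at most $e^{-2N_l}$. Hence $k(y)\le e^{-2w(|y|)-2(j+1)}$, and $k(y)e^{w(|y|)}$ is bounded and integrable. By Fourier inversion, the Fourier transform of $k$ vanishes outside $[-A,A]$. Multiply $k$ by a constant so that it integrates to one, and put $k_h(y)=k(y/h)/h$.

\smallskip\noindent\emph{Step 2: the perturbation.} By \eqref{eq:modulus}, for all $t\ge s$,
\[
|f_t-f_t*k_h|(y)\le f_t(y)\int\bigl(e^{w(h|u|)}-1\bigr)k(u)\,du .
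\]
By dominated convergence, we can fix $h\in(0,1]$ such that the integral is at most $\eta$. Let
\[
\zeta(y)=\epsilon\,k(y)\cos(\xi y),\qquad\xi>A+A/h .
\]
Since $f_s(y)\ge f_s(0)e^{-w(|y|)}$, we can choose $\epsilon>0$ with $|\zeta|\le(\eta/2)f_s$. The function $\zeta$ is not zero, and its Fourier transform vanishes on $[-A/h,A/h]$. Thus $\int\zeta=0$ and $\zeta*k_h=0$. In the convolution $\zeta*f_{s+1}*\cdots*f_t$ we may therefore replace each $f_u$ by $f_u-f_u*k_h$. This gives
\begin{equation}\label{eq:damp}
|\zeta*f_{s+1}*\cdots*f_t|\le\frac\eta2\,\eta^{t-s}\,f_s*\cdots*f_t,\qquad t\ge s .
\end{equation}

\smallskip\noindent\emph{Step 3: reduction of the mechanism.} Let $q_t(y,o)=\Pr(R_t=1\mid Y_t=y,O_{t-1}=o)$. For $t\ge s$ we take a version with $q_t\le1-\eta$. Generate a new process as follows. Draw $Y_0$ from its true law, draw each change from $F_t$ independently of the past, and let the unit respond with probability $q_t(Y_t,O_{t-1})$. By Assumption~\ref{as:ind}(i) and induction on $t$, the pair $(Y_t,O_t)$ has the same law as in the original process. We may therefore work with the new process, in which $(Y_t,O_t)$ is a Markov chain.

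\smallskip\noindent\emph{Step 4: the second law.} Condition on $O_{s-1}$, and let $G$ be the conditional law of $Y_{s-1}$. For $t\ge s$, let $d_t$ be the sub-probability density of $Y_t$ on the event that the unit has not responded at waves $s,\ldots,t-1$. Write $q_t(y)$ for the response probability along this history. Then
\[
d_s=G*f_s,\qquad d_{t+1}=\{(1-q_t)d_t\}*f_{t+1},
\]
so $d_t\ge\eta^{t-s}\,G*f_s*\cdots*f_t>0$. Put $\zeta_t=G*\zeta*f_{s+1}*\cdots*f_t$. By \eqref{eq:damp}, $|\zeta_t|\le(\eta/2)d_t$.

Define the second law by two modifications. Replace $f_s$ by the density $f_s+\zeta$. Along the histories just described, replace $q_t$ by
\[
\tilde q_t=\frac{q_td_t}{d_t+\zeta_t},\qquad\text{so that}\qquad 0\le\tilde q_t\le\frac{1-\eta}{1-\eta/2}<1 .
\]
The corresponding sub-probability densities are $\tilde d_t=d_t+\zeta_t$. This is clear for $t=s$. If it holds at $t$, then $(1-\tilde q_t)\tilde d_t=(1-q_t)d_t+\zeta_t$, and convolution with $f_{t+1}$ gives it at $t+1$. Consequently $\tilde q_t\tilde d_t=q_td_t$ for all $t\ge s$.

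Let $\sigma$ be the first wave at or after $s$ with a response. The last identity shows that $(O_{s-1},\sigma,Y_\sigma)$ has the same law in both chains, and $\sigma$ is finite almost surely by Assumption~\ref{as:ind}(iii). This triple determines the state $(Y_\sigma,O_\sigma)$, and the two chains have the same transitions after $\sigma$. The two laws are therefore observationally equivalent. The second satisfies Assumption~\ref{as:ind}(i) and (ii) by construction, and (iii) because that is a property of the observed law. Its outcomes are integrable, and $\tilde F_s\ne F_s$. \qed

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

Telescoping gives
\begin{equation}\label{eq:tele}
Y'_s+Y_{T\wedge K}-Y'_{T\wedge K}=Y_s+\sum_{t=s+1}^K\1\{T\ge t\}(\Delta Y_t-\Delta Y'_t).
\end{equation}
For $t>s$, the event $\{R'_s=1,\ T\ge t\}$ is determined by $(\bar R_{t-1},\bar R'_{t-1})$. Independence of the two units and Assumption~\ref{as:iv} give
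\[
\E[\Delta Y_t-\Delta Y'_t\mid\bar R_{t-1},\bar R'_{t-1}]=0 .
\]
Each term of the sum therefore has $\E_s$-mean zero, while $\E_s[Y_s]=\lambda_s$. This proves \eqref{eq:finite}.

The only unreported quantities in \eqref{eq:finite} are $Y_K$ on $\{T>K,R_K=0\}$ and $Y'_K$ on $\{T>K,R'_K=0\}$. Bounding each between 0 and 1 gives \eqref{eq:finitewidth}.

For part (ii), let $K\to\infty$ and apply dominated convergence. In case (a), the left side of \eqref{eq:tele} is uniformly bounded. In case (b), the same conditioning gives
\[
\E_s\sum_{t>s}\1\{T\ge t\}|\Delta Y_t-\Delta Y'_t|\le2C\,\E_s[T-s]<\infty ,
\]
which supplies an integrable bound. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Fix a cell and a wave $u\in\{0,s\}$, and condition on the cell memberships. The cell contains $N$ independent and identically distributed units, and $N/n$ converges almost surely to a positive constant. Let $r=\Pr(R_u=1)$ and let $\hat r$ be its sample version. Put $H_{ij}=H_u(O_i,O_j)$ and $H^K_{ij}=R_{ju}(B^K_{u,ij}-\lambda_u)$. With probability tending to one, $\hat r>0$ and
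\[
\hat\lambda_u-\lambda_u=\frac1{\hat rN^2}\sum_{i,j}H^K_{ij}.
\]

By Proposition~\ref{prop:formula}, $H_{12}$ has mean zero, and by assumption it is square integrable. Since $B_u=Y_u$ on $\{R_u=R'_u=1\}$, the variable $R_uY_u$ is square integrable as well. The diagonal terms $H^K_{ii}=H_{ii}=R_{iu}(Y_{iu}-\lambda_u)$ thus contribute $O_p(N^{-1})$.

Off the diagonal, $H_{12}-H^K_{12}$ has the law of $R'_u(B_u-Y'_u)\1\{T_u>K_n\}$. This is a fixed square-integrable variable restricted to an event of probability $O(n^{-1})$. Hence $\E(H_{12}-H^K_{12})^2\to0$, and the Cauchy--Schwarz inequality gives $\E|H_{12}-H^K_{12}|=o(n^{-1/2})$. We may therefore replace $H^K$ by $H$. A U-statistic with a square-integrable kernel differs from its projection by $o_p(N^{-1/2})$ (van der Vaart, 1998, Theorem 12.3). Applying this to the symmetrized kernel gives
\begin{equation}\label{eq:lin}
\hat\lambda_u-\lambda_u=\frac1N\sum_i\psi_u(O_i)+o_p(n^{-1/2}).
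\end{equation}

Let $\hat\tau_s(x)$ be the sample version of $\tau_s(x)$ in \eqref{eq:att}. Step 3 can be rewritten as $\hat\tau_s=(n\bar D)^{-1}\sum_iD_i\hat\tau_s(X_i)$, so
\[
\hat\tau_s-\tau_s=\frac1{n\bar D}\sum_{i=1}^nD_i\{\tau_s(X_i)-\tau_s\}+\frac1{n\bar D}\sum_{i=1}^nD_i\{\hat\tau_s(X_i)-\tau_s(X_i)\}.
\]
Insert \eqref{eq:lin} for each of the finitely many cells. Since $\psi_u$ has mean zero within each cell, the cell frequencies may be replaced by their limits. This yields $\hat\tau_s-\tau_s=n^{-1}\sum_i\varphi_i+o_p(n^{-1/2})$, and the central limit theorem gives the limit law.

For the variance, apply Jensen's inequality to $H^K-H$ and use the conditional independence of the $H_{1j}$, $j\ne1$, given $O_1$. This gives
\[
\E\Bigl(\frac1N\sum_jH^K_{1j}-\E[H_{12}\mid O_1]\Bigr)^2\le2\,\E(H^K_{12}-H_{12})^2+O(N^{-1})\to0 .
\]
The same bound holds with the two indices exchanged. Since $\hat\lambda_u$ and $\hat r$ are consistent, $N^{-1}\sum_i\{\hat\psi_{ui}-\psi_u(O_i)\}^2\to0$ in probability. The finitely many other estimated quantities in \eqref{eq:if} are also consistent, so $n^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2\to0$ in probability. The law of large numbers for $\varphi_i^2$ gives $\hat V\xrightarrow{p}V$. \qed

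\end{document}
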